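\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,hyperref}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}

\title{A short derivation of the parameter uncertainties\\ in \textit{sWeighted} maximum likelihood fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Background is often removed from fits and histograms in high energy physics by means of \textit{sWeights}.
These weights are computed from the events to which they are applied, which changes the uncertainty of the result.
Langenbruch showed that the asymptotic covariance equals the expression for static weights minus an explicit correction.
His derivation treats fits and histograms separately and rests on lengthy polynomial cancellations.
This paper replaces those calculations by one use of the quotient rule, which exhibits the correction as the second moment of the residual of an orthogonal projection.
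The covariance formula is then Pythagoras' theorem.
The argument covers fits and histograms together, for any number of event species.
It also shows that floating shape parameters add a single positive semidefinite term.
\end{abstract}

\tableofcontents

\section{Introduction}
Event weights make it possible to fit a signal distribution without modelling everything that distorts it.
Inverse efficiencies undo the detector acceptance, and the \textit{sWeights} of the \textit{sPlot} technique~\cite{barlow,pivk,xie} cancel a background whose shape in the fitted variable is unknown.
The price is that the curvature of the weighted likelihood no longer measures the uncertainty.
For static weights the classical sandwich formula~\cite{solmitz,huber} takes its place.
For \textit{sWeights} this is still not enough, since the weights fluctuate with the data.

Langenbruch~\cite{langenbruch} determined the effect of these fluctuations.
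His main result, in his normalisation, is that the fitted parameters $\lambda$ and the weighted bin contents $S$ have the asymptotic covariances
\begin{equation}
C_\lambda=H^{-1}\bigl(H'-EC'E^T\bigr)H^{-T},\qquad C_S=H'-EC'E^T, \label{eq:intro}
\end{equation}
with matrices that are defined in Sec.~\ref{sec:splot}.\footnote{This is the form obtained in App.~B of Ref.~\cite{langenbruch}. In its Sec.~3.2 one factor $H^{-1}$ is misprinted as $H$.}
The proof, for two species, occupies Apps.~B and~C of that paper.
It evaluates every block of the Jacobian and of the covariance of a joint system of estimating equations.
Two cancellations are then verified by expanding in moments, and computer algebra is recommended for the second.
Dembinski, Kenzie, Langenbruch and Schmelling~\cite{cows} describe \textit{sWeights} as orthogonal functions and restate the formula for fits, referring to Ref.~\cite{langenbruch} for its derivation.
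Schafer, Wasserman and Kuusela~\cite{hybrids} relate such weights to least squares.
We know of no other proof of Eq.~\ref{eq:intro}.

The proof given here takes two things from Ref.~\cite{langenbruch}, namely the joint estimating equations and the way the weights are parameterised.
The new ingredient is the projection identity of Eq.~\ref{eq:key}, from which both cancellations can be read off.
That estimating a parameter can lower a variance, and that projections account for this, is familiar in statistics, see Pierce~\cite{pierce} and Henmi and Eguchi~\cite{henmi}.
Their results are not used.
From probability theory only the law of large numbers and the central limit theorem are needed.

Section~\ref{sec:ml} fixes the notation and recalls the sandwich formula.
Section~\ref{sec:weights} treats efficiency corrections briefly, proves Eq.~\ref{eq:intro} in Sec.~\ref{sec:proof}, and then includes nuisance parameters.
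Two examples follow in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusions} concludes.
For completeness, App.~\ref{app} proves the textbook linearisation of estimating equations, on which Ref.~\cite{langenbruch} also relies.

\section{Weighted maximum likelihood fits and estimating equations}
\label{sec:ml}
The data are independent, identically distributed events $(x_e,y_e)$.
Their number is Poisson distributed with mean $n\to\infty$.
For a function $g$ of one event, $\av{g}$ denotes its expectation, and
\[
\overline{g}=\frac1n\sum_e g(x_e,y_e),\qquad \Delta g=\overline g-\av{g}.
\]
If $g$ is square integrable, $\sqrt n\,\Delta g$ tends to a centred Gaussian with covariance $\av{gg^T}$.
Functions written without a parameter argument are taken at the true parameter values.
For an estimator $\hat\theta$ of $\theta_0$ we put $\delta\theta=\hat\theta-\theta_0$.
It has asymptotic covariance $C_\theta=\Sigma/n$ if $\sqrt n\,\delta\theta$ tends to a centred Gaussian with covariance $\Sigma$.
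The sign $\simeq$ means equality up to $o_P(n^{-1/2})$.

Every estimator below solves a system $\overline{g(\theta)}=c(\theta)$ with as many equations as unknowns, where $c$ is deterministic and continuously differentiable.
We call $g$ \textit{regular} if it is continuously differentiable on a ball around $\theta_0$, and the suprema of $|g|^2$ and $|\partial_\theta g|$ over this ball have finite expectation.
Suppose that $g$ is regular, that $\av g=c(\theta_0)$, and that $J=\av{\partial_\theta g}-\partial_\theta c$ is invertible.
Then, with probability tending to one, the system has a unique solution $\hat\theta$ near $\theta_0$, and
\begin{equation}
-J\,\delta\theta\simeq\Delta g,\qquad\text{so that}\qquad C_\theta=\frac1n\,J^{-1}\av{gg^T}J^{-T}. \label{eq:lin}
\end{equation}
Estimators always refer to this solution.
The expectations in Eq.~\ref{eq:lin} are consistently estimated by the corresponding averages at $\hat\theta$.
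These statements are proved in App.~\ref{app}.

\subsection{Asymptotic uncertainties for static weights}
Let $Q(x;\lambda)$ be the density to be fitted, and let the column vector $f(x;\lambda)=\nabla_\lambda\ln Q(x;\lambda)$ be its score.
We make the usual assumptions that $\int fQ\,\dd x=0$ and that the Fisher information $\mathcal F=-\int(\partial_\lambda f)\,Q\,\dd x$ is invertible.
A fit with weights $w(x,y)$ solves $\overline{wf(\lambda)}=0$.
If $wf$ is regular, $\av{wf}=0$ and $H=\av{w\,\partial_\lambda f}$ is invertible, Eq.~\ref{eq:lin} gives the sandwich formula
\begin{equation}
C_\lambda=\frac1n\,H^{-1}H'H^{-T},\qquad H'=\av{w^2ff^T}. \label{eq:static}
\end{equation}

\section{Event weights and their fluctuations}
\label{sec:weights}
\subsection{Efficiency corrections}
\label{sec:eff}
Let events be accepted with probability $\epsilon(x,y)>0$, let $A$ be the overall acceptance, and take $w=1/\epsilon$.
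Then $\av{w\,b(x)}=A^{-1}\int bQ\,\dd x$ for every integrable $b$.
Hence $\av{wf}=0$ and $H=-\mathcal F/A$, and Eq.~\ref{eq:static} holds whenever $wf$ is regular.

Suppose that $w$ also depends on parameters $\beta$, with $wf$ regular in $(\lambda,\beta)$, and that these are measured on an independent sample with asymptotic covariance $C_\beta$.
Appending the equation $\beta=\hat\beta$ gives $-H\delta\lambda\simeq\Delta(wf)+G\,\delta\beta$, where $G=\av{f\,\partial_\beta w}$.
The two terms are independent, so $H^{-1}GC_\beta G^TH^{-T}$ is added to Eq.~\ref{eq:static}.

\subsection{Fits and histograms with \textit{sWeights}}
\label{sec:splot}
In the \textit{sPlot} setting the density of an event is
\[
\sum_j\nu_jP_j(y)\,Q_j(x),\qquad \nu_j>0,\qquad\sum_j\nu_j=1 .
\]
The sum runs over finitely many species with expected yields $n\nu_j$, and $j=s$ is the signal.
The densities $P_j$ of the discriminating variable $y$ are linearly independent and, for now, known.
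They form a column vector $P$.
Let $\one$ be the vector of ones and $\mathbf s$ the unit vector of the signal, and put
\[
\rho=\nu^TP,\qquad r=P/\rho,\qquad W=\av{rr^T}.
\]
Here $\rho$ is the density of $y$, and $0\le r_j\le1/\nu_j$.
The matrix $W$ is positive definite by linear independence.
From $\nu^Tr=1$ and $\av r=\one$ it follows that $W\nu=\one$.
For symmetric matrices $U$ near $W$ define
\begin{equation}
w(y;U)=\frac{\mathbf s^TU^{-1}P(y)}{\one^TU^{-1}P(y)}=\frac{\mathbf s^TU^{-1}r(y)}{\one^TU^{-1}r(y)}. \label{eq:w}
\end{equation}
At $U=W$ the last denominator is $\nu^Tr=1$.
Since $r$ is bounded, $w(y;U)$ and its derivatives in $U$ are uniformly bounded near $W$.
The ideal weight $w=\mathbf s^TW^{-1}r$ satisfies $\int wP\,\dd y=\av{wr}=\mathbf s$, so it selects the signal:
\begin{equation}
\av{w\,b(x)}=\nu_s\int b\,Q_s\,\dd x. \label{eq:select}
\end{equation}

In practice the yields come from an extended maximum likelihood fit in $y$.
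With $\hat r=P/(\hat\nu^TP)$, its likelihood equations are $\overline{\hat r}=\one$.
The \textit{sWeights} are $\mathbf s^T\hat W^{-1}\hat r$, where $\hat W=\overline{\hat r\hat r^T}$.
As above $\hat W\hat\nu=\one$, so they equal $w(y;\hat W)$.

Let $q=(r_ir_j)_{i\le j}$, and identify a symmetric matrix with the column of its entries $i\le j$ where convenient, so that $W=\av q$.
The whole analysis consists in solving
\begin{equation}
\overline{r(\hat\nu)}=\one,\qquad \overline{q(\hat\nu)}=\hat W,\qquad \overline{w(\hat W)f(\hat\lambda)}=c(\hat\lambda). \label{eq:system}
\end{equation}
Put $H=\av{w\,\partial_\lambda f}-\partial_\lambda c$.
The last equation covers both applications.
\begin{itemize}
\item[(a)] For a fit, $Q_s=Q(\,\cdot\,;\lambda_0)$, $f$ is the score, assumed regular, and $c=0$.
Equation~\ref{eq:select} gives $\av{wf}=0$ and $H=-\nu_s\mathcal F$.
\item[(b)] For a histogram, $f(x)$ is the vector of bin indicators and $c(\lambda)=\lambda$.
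The bin contents are $S=n\hat\lambda$, the true value is $\lambda_0=\av{wf}=\nu_s\int fQ_s\,\dd x$, and $H=-\mathrm{Id}$.
\end{itemize}

\paragraph{Theorem (Ref.~\cite{langenbruch}, for two species).}
\textit{In both cases $\hat\lambda$ is asymptotically Gaussian, with}
\begin{equation}
C_\lambda=\frac1n\,H^{-1}\bigl(H'-EC'E^T\bigr)H^{-T}, \label{eq:main}
\end{equation}
\textit{where}
\[
H'=\av{w^2ff^T},\qquad E_{k(ij)}=\Bigl\langle f_k\,\frac{\partial w}{\partial U_{ij}}\Big|_{U=W}\Bigr\rangle\quad(i\le j),\qquad C'=\av{qq^T}.
\]
\textit{In particular $C_S=n(H'-EC'E^T)$.
The matrices are consistently estimated by averages at the fitted values.
Since $C'$ is positive semidefinite, the formula for static weights is conservative.}

\medskip
Reference~\cite{langenbruch} works with sums instead of averages and with $\hat V^{-1}=\hat W/n$.
This multiplies the estimates of $\av{w\,\partial_\lambda f}$, $H'$, $E$ and $C'$ by $n$, $n$, $n^2$ and $n^{-3}$, and turns Eq.~\ref{eq:main} into Eq.~\ref{eq:intro}.

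\subsubsection{Derivation of the covariance}
\label{sec:proof}
Let $\R$ be the span of the functions $r_j$ in $L^2(\rho\,\dd y)$, and let $\Pi$ be the orthogonal projection onto $\R$.
Statements about vector-valued functions are meant componentwise.
As $W$ is the Gram matrix of the $r_j$, the kernel of $\Pi$ with respect to $\rho\,\dd y$ is
\[
K(y',y)=r(y')^TW^{-1}r(y).
\]
The conditional mean of $f$ given $y$ is
\[
m(y)=\sum_j\nu_jr_j(y)\int fQ_j\,\dd x,
\]
which lies in $\R$.

\paragraph{Step 1: the correction is a projection residual.}
Put $h=Eq$, so that $EC'E^T=\av{hh^T}$.
By the definition of $E$, the value $h(y')$ is obtained by differentiating $w(y;U)$ at $U=W$ in the direction $r(y')r(y')^T$, multiplying by $f(x)$, and taking the expectation over $(x,y)$.
In this direction $U^{-1}r(y)$ has the derivative $-W^{-1}r(y')K(y',y)$.
In the last fraction of Eq.~\ref{eq:w}, the numerator thus has the value $w(y)$ and the derivative $-w(y')K(y',y)$.
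The denominator has the value $1$ and the derivative $-K(y',y)$.
By the quotient rule, the derivative of the weight is
\[
K(y',y)\bigl(w(y)-w(y')\bigr).
\]
This does not depend on $x$, so $f$ may be replaced by $m$ in the expectation.
Since $\Pi m=m$, the result is
\begin{equation}
\boxed{\,h=\Pi(wm)-wm\,}. \label{eq:key}
\end{equation}
Thus $h\perp\R$ and $wm+h\in\R$.

\paragraph{Step 2: the yields drop out.}
The system in Eq.~\ref{eq:system} is regular, by the bounds on $r$ and $w$, and it holds in expectation at the true values.
We have $\partial_\nu r=-rr^T$ and $\partial_\nu q=-2qr^T$.
The Jacobian is block triangular with the invertible diagonal blocks $-W$, $-\mathrm{Id}$ and $H$.
Hence Eq.~\ref{eq:lin} applies, together with its statement on sample estimates.
Its last two rows read
\begin{equation}
\delta W\simeq\Delta q-2\av{qr^T}\,\delta\nu,\qquad -H\,\delta\lambda\simeq\Delta(wf)+E\,\delta W. \label{eq:rows}
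\end{equation}
Insert the first into the second.
The coefficient of $\delta\nu$ is $-2\av{hr^T}$, which vanishes because $h\perp\R$.
Therefore
\begin{equation}
-H\,\delta\lambda\simeq\Delta\phi,\qquad \phi=wf+h, \label{eq:phi}
\end{equation}
and $\hat\lambda$ is asymptotically Gaussian with $C_\lambda=H^{-1}\av{\phi\phi^T}H^{-T}/n$.

\paragraph{Step 3: Pythagoras' theorem.}
The conditional mean of $\phi$ given $y$ is $wm+h\in\R$, while $h$ is a function of $y$ orthogonal to $\R$.
So $\av{\phi h^T}=0$, and $wf=\phi-h$ gives
\[
H'=\av{\phi\phi^T}+\av{hh^T}=\av{\phi\phi^T}+EC'E^T .
\]
This proves Eq.~\ref{eq:main}.\hfill$\square$

\medskip
The two cancellations of Ref.~\cite{langenbruch}, written there as $EB=0$ and $EC'E^T+EE'^T=0$, are the orthogonality relations $\av{hr^T}=0$ and $\av{h\phi^T}=0$.

If the number of events is fixed at $n$, the only change is that $\av\phi\av\phi^T$ is subtracted from $\av{\phi\phi^T}$.
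The constant $1=\nu^Tr$ lies in $\R$, so $\av h=0$ and $\av\phi=c(\lambda_0)$.
The formula for fits is therefore unchanged, and $C_S$ decreases by $n\lambda_0\lambda_0^T$.

\subsubsection{Nuisance parameters in the determination of the weights}
Now let $P$ depend on shape parameters $\alpha$ that are fitted together with the yields.
Put $\eta=(\nu,\alpha)$ and $u=\nabla_\eta\ln\rho$, and note that the $\nu$ components of $u$ are $r$.
The first equation in Eq.~\ref{eq:system} becomes $\overline{u(\hat\eta)}=(\one,0)$, and $q$ and $w$ are evaluated with $P(y;\hat\alpha)$.
We assume that this system is regular, that $\int\rho\,\dd y=\one^T\nu$ may be differentiated twice under the integral sign, and that $I=\av{uu^T}$ is invertible.
Then $\av u=(\one,0)$ and $\av{\partial_\eta u}=-I$, so the Jacobian is again block triangular and invertible.
Equation~\ref{eq:lin} gives the joint covariance of all parameters, which is the result stated in Sec.~3.2.1 of Ref.~\cite{langenbruch}.

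Equation~\ref{eq:key} makes its $\lambda$ block explicit.
Both rows of Eq.~\ref{eq:rows} acquire a term in $\delta\alpha$, and Eq.~\ref{eq:phi} becomes
\[
-H\,\delta\lambda\simeq\Delta\phi+D\,\delta\alpha,\qquad D=\av{f\,\partial_\alpha w}+E\av{\partial_\alpha q}.
\]
The first row of the system gives $\delta\alpha\simeq\Delta a$, where $a$ consists of the $\alpha$ components of $I^{-1}u$.
From $\av{I^{-1}u\,u^T}=\mathrm{Id}$ we read off $\av{ar^T}=0$.
So $a$ is a function of $y$ orthogonal to $\R$, and $\av{\phi a^T}=0$ as in Step~3.
Consequently
\begin{equation}
C_\lambda=\frac1n\,H^{-1}\bigl(H'-EC'E^T\bigr)H^{-T}+H^{-1}D\,C_\alpha D^TH^{-T}, \label{eq:nuisance}
\end{equation}
where $C_\alpha=\av{aa^T}/n=(I^{-1})_{\alpha\alpha}/n$ is the covariance of $\hat\alpha$ from the fit in $y$.
The shape uncertainty thus adds in quadrature, although it comes from the same events.
Parke~\cite{parke} observed a similar vanishing of a cross term in pseudo maximum likelihood estimation.

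\section{Examples}
\label{sec:examples}
The following examples check the result for known shapes.
They are not part of the proof.

\subsection{One signal and one background species}
Let $p=\nu_sr_s$ be the probability that an event with given $y$ is signal.
It has mean $\nu_s$ and a standard deviation $\sigma>0$.
With $t=(p-\nu_s)/\sigma$, the functions $1$ and $t$ form an orthonormal basis of $\R$.
The relation $\av{wr}=\mathbf s$ gives $\av w=\av{wp}=\nu_s$, and we find
\[
w=\nu_s+\frac{\nu_s\nu_b}{\sigma}\,t,\qquad m=\av f+\sigma t\,d,\qquad d=\int f\,(Q_s-Q_b)\,\dd x .
\]
Only the $t^2$ term of $wm$ contributes to Eq.~\ref{eq:key}, so
\begin{equation}
h=-\nu_s\nu_b\bigl(t^2-\av{t^3}t-1\bigr)d,\qquad EC'E^T=\nu_s^2\nu_b^2\bigl(\av{t^4}-\av{t^3}^2-1\bigr)\,dd^T. \label{eq:two}
\end{equation}
In App.~C of Ref.~\cite{langenbruch} the last bracket appears as $\det C'/(\det W)^3$, with the numerator written out in full.
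The two expressions agree, since this ratio does not depend on the basis of $\R$ and may be evaluated in the basis $(1,t)$.

\subsection{A counting experiment}
Let $y$ take three values, with $P_b=(\frac12,\frac12,0)$, $P_s=(0,\frac12,\frac12)$ and $\nu_s=\nu_b=\frac12$.
Consider a bin in $x$ that contains all of the signal and none of the background.
Here $d=1$, $t=(-\sqrt2,0,\sqrt2)$ and $w=(-\frac12,\frac12,\frac32)$.
Hence $H'=\frac{10}{16}$ and $EC'E^T=\frac1{16}$, and the theorem gives $C_S=9n/16$.

This can be confirmed directly.
The data are four independent Poisson counts $n_1,n_{2b},n_{2s},n_3$, each of mean $n/4$, with sum $N$.
The fitted signal fraction is $z=n_3/(n_1+n_3)$.
The \textit{sWeights} at the second and third values of $y$ are $z$ and $z+(1-z)N/(n_1+n_3)$, so
\[
S=z\,(n_{2s}+n_3)+z(1-z)N .
\]
At the mean counts the gradient of $S$ is $\frac14(-1,1,3,5)$, and these are the four values of $\phi=wf+h$.
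The asymptotic variance is $\frac n4\cdot\frac{36}{16}=\frac{9n}{16}$, as predicted.

\section{Conclusions}
\label{sec:conclusions}
To leading order, computing \textit{sWeights} from the data changes the contribution of an event from $wf$ to $wf+h$.
The added term removes the part of the conditional mean of $wf$ that is orthogonal to the species probabilities.
Langenbruch's covariance formulae for fits and for histograms follow from this by Pythagoras' theorem, for any number of species.
The same orthogonality reduces the case of floating shape parameters to the ordinary error propagation of Eq.~\ref{eq:nuisance}.

\begin{thebibliography}{99}
\bibitem{barlow} R.~Barlow, \textit{Event classification using weighting methods}, J.\ Comput.\ Phys.\ \textbf{72} (1987) 202.
\bibitem{pivk} M.~Pivk and F.~R.~Le~Diberder, \textit{sPlot: a statistical tool to unfold data distributions}, Nucl.\ Instrum.\ Meth.\ A \textbf{555} (2005) 356, arXiv:physics/0402083.
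\bibitem{xie} Y.~Xie, \textit{sFit: a method for background subtraction in maximum likelihood fit}, arXiv:0905.0724.
\bibitem{solmitz} F.~T.~Solmitz, \textit{Analysis of experiments in particle physics}, Ann.\ Rev.\ Nucl.\ Sci.\ \textbf{14} (1964) 375.
\bibitem{huber} P.~J.~Huber, \textit{The behavior of maximum likelihood estimates under nonstandard conditions}, Proc.\ Fifth Berkeley Symp.\ Math.\ Statist.\ Probab.\ \textbf{1} (1967) 221.
\bibitem{langenbruch} C.~Langenbruch, \textit{Parameter uncertainties in weighted unbinned maximum likelihood fits}, Eur.\ Phys.\ J.\ C \textbf{82} (2022) 393, arXiv:1911.01303.
\bibitem{cows} H.~Dembinski, M.~Kenzie, C.~Langenbruch and M.~Schmelling, \textit{Custom Orthogonal Weight functions (COWs) for event classification}, arXiv:2112.04574.
\bibitem{hybrids} C.~Schafer, L.~Wasserman and M.~Kuusela, \textit{COWs and their hybrids: a statistical view of custom orthogonal weights}, arXiv:2510.16174.
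\bibitem{pierce} D.~A.~Pierce, \textit{The asymptotic effect of substituting estimators for parameters in certain types of statistics}, Ann.\ Statist.\ \textbf{10} (1982) 475.
\bibitem{henmi} M.~Henmi and S.~Eguchi, \textit{A paradox concerning nuisance parameters and projected estimating functions}, Biometrika \textbf{91} (2004) 929.
\bibitem{parke} W.~R.~Parke, \textit{Pseudo maximum likelihood estimation: the asymptotic distribution}, Ann.\ Statist.\ \textbf{14} (1986) 355.
\bibitem{foutz} R.~V.~Foutz, \textit{On the unique consistent solution to the likelihood equations}, J.\ Amer.\ Statist.\ Assoc.\ \textbf{72} (1977) 147.
\end{thebibliography}

\appendix
\section{Linearisation of estimating equations}
\label{app}
This appendix proves Eq.~\ref{eq:lin} by the classical inverse function argument, compare Ref.~\cite{foutz}.

Let $k(x,y;\theta)$ be continuous in $\theta$, with an integrable supremum over a ball around $\theta_0$.
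Put $b_\tau=\sup_{|\theta-\theta_0|\le\tau}|k(\theta)-k(\theta_0)|$.
The law of large numbers gives
\begin{equation}
\sup_{|\theta-\theta_0|\le\tau}\bigl|\overline{k(\theta)}-\av k\bigr|\le\overline{b_\tau}+|\Delta k|=\av{b_\tau}+o_P(1), \label{eq:ulln}
\end{equation}
and $\av{b_\tau}\to0$ as $\tau\to0$ by dominated convergence.
In particular $\overline{k(\hat\theta)}\to\av k$ in probability for every consistent $\hat\theta$.
The choices $k=\partial_\theta g$ and $k=gg^T$ give the statement on sample estimates.

The solutions of the estimating equations are the fixed points of
\[
T(\theta)=\theta-J^{-1}\bigl(\overline{g(\theta)}-c(\theta)\bigr).
\]
Let $L_\tau$ be the supremum of the operator norm of $\partial_\theta T$ on the closed ball of radius $\tau$ around $\theta_0$.
By Eq.~\ref{eq:ulln} with $k=\partial_\theta g$, and by the continuity of $\partial_\theta c$, we have $L_\tau\le\varepsilon(\tau)+o_P(1)$, where $\varepsilon(\tau)\to0$ as $\tau\to0$.
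Moreover $T(\theta_0)-\theta_0=-J^{-1}\Delta g=O_P(n^{-1/2})$.
Fix a radius with $\varepsilon(\tau)<\frac12$.
With probability tending to one, $T$ maps this ball into itself with Lipschitz constant at most $\frac12$.
It then has a unique fixed point $\hat\theta$ there, and $|\delta\theta|\le2|J^{-1}\Delta g|=O_P(n^{-1/2})$.
For every smaller $\tau>0$ it follows that, with probability tending to one,
\[
|\delta\theta+J^{-1}\Delta g|=|T(\hat\theta)-T(\theta_0)|\le L_\tau\,|\delta\theta| .
\]
As $\tau$ is arbitrary, the left-hand side is $o_P(n^{-1/2})$, which proves Eq.~\ref{eq:lin}.

The argument is unchanged if a term of order $O_P(n^{-1/2})$ that does not depend on $\theta$ is added to $\overline g$, and hence to $\Delta g$.
This covers the equation $\beta=\hat\beta$ used in Sec.~\ref{sec:eff}.

\end{document}
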